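# Generalized Forgetting Recursive Least Squares: Power-Law Limits to Stability and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized forgetting recursive least squares (GF-RLS) is known to converge if its forgetting matrices are positive semidefinite, its covariance after forgetting is bounded above, and its regressors are bounded and persistently exciting. This article bounds its worst-case performance under these conditions by power laws. First, without noise or drift, the error after $k$ steps is $O(k^{-c})$ for an explicit, dimension-free $c\in(0,1]$. Second, if $c<1$, then bounded noise and bounded drift cause errors of order at most $k^{(1-c)/2}$ and $k^{(3-c)/2}$. If the covariance is also bounded below, then the ratio of the covariance bounds can replace $k$ in these two bounds. Third, examples with two parameters show how far the exponents can be improved. If the persistency window is one, with excitation between $\alpha$ and $\nu>\alpha$, then $c=2\sqrt{\alpha\nu}/(\alpha+\nu)$ and all of the exponents are attained. For longer windows, the worst-case convergence exponent tends to this value as the upper covariance bound tends to zero. Lastly, for identity regressors, at least two parameters, and arbitrary positive-semidefinite forgetting, the worst-case noise gain is exactly $(1+\frac13+\cdots+\frac1{2k-1})^{1/2}$.

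**Index Terms**—Identification, lower bounds, recursive least squares, robustness, stability analysis.

## I. Introduction

With bounded, persistently exciting regressors and fixed parameters, the error of recursive least squares (RLS) decays as $1/k$ without noise and stays bounded under bounded noise. Forgetting is added so that the estimator can follow changing parameters [2]–[4], and common analyses of many forgetting methods appear in [5], [6].

Lai and Bernstein [1] describe these methods by a single recursion, GF-RLS, which subtracts a forgetting matrix from the inverse covariance at each step. They call GF-RLS *proper* if this matrix is always positive semidefinite. Proper GF-RLS is also the Kalman filter for a random walk with an arbitrary time-varying process noise covariance [7]. We ask how well the whole class is guaranteed to perform, and we review three aspects of this question.

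*1) Convergence Rate:* Theorem 2 of [1] gives exponential stability when the covariance is bounded above and below. Without the lower bound, it gives asymptotic stability with no rate. Related work treats Kalman filters without the usual controllability or stabilizability assumption [8]–[10]. We are not aware of a rate that covers all proper forgetting. One might expect at least the rate $1/k$ of RLS.

*2) Robustness:* Theorem 3 of [1] gives an ultimate bound under noise and drift. It requires a covariance lower bound $a$ and grows as $a^{-3/2}$ when $a\to0$. Since RLS tolerates bounded noise with no such lower bound, it is unclear whether the noise term must depend on $a$ at all.

*3) Lower Bounds:* For gradient flows, which have a fixed gain, Chitour, Mason, and Prandi [11] find the order of the worst exponential rate and $L_2$ gain in each fixed dimension. Their extremal regressors turn together with the state. Our examples borrow this idea, but the power laws below come from the evolution of the covariance.

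### A. Contributions

1. We prove a polynomial convergence rate under the conditions for which [1] proves asymptotic stability. With a persistency window of one, the best exponent is exactly the ratio of the geometric and arithmetic means of the excitation bounds. See Section III.
2. We bound the effects of noise and drift by smaller powers of $1/a$ than in [1]. These powers are optimal for a window of one and unequal excitation bounds. Without a covariance lower bound, bounded noise can make the error unbounded. See Section IV.
3. For identity regressors, we compute the worst-case noise gain of proper GF-RLS exactly at every step. See Section IV-B.

For longer windows, we bound the best exponent from both sides but do not determine it exactly.

### B. Notation and Terminology

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. The positive constants $C$ and $\varepsilon$ may change between occurrences. They depend only on the numbers $\alpha,\nu,\beta,b,N$ and, in lower bounds, $s$, all introduced below. In particular, they do not depend on $a$, time, or dimension. We write $x\asymp y$ if $\varepsilon y\le x\le Cy$.

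## II. GF-RLS and the Excitation Exponent

We absorb the weighting matrices of [1] into the regressors $\phi_k\in\mathbb R^{p\times n}$ and measurements $y_k\in\mathbb R^p$. Let $P_0\succ0$ and, for all $k\ge0$, let $F_k\prec P_k^{-1}$ be symmetric. Define $\bar P_k\triangleq(P_k^{-1}-F_k)^{-1}$. Then GF-RLS is

$$P_{k+1}^{-1}=\bar P_k^{-1}+\phi_k^{\rm T}\phi_k,\qquad \theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).\tag{1}$$

Let $y_k=\phi_k\theta_{{\rm true},k}+w_k$, where $w_k$ combines the effects of measurement noise and regressor noise. Define the drift $d_k\triangleq\theta_{{\rm true},k}-\theta_{{\rm true},k-1}$ and the error $\check\theta_k\triangleq\theta_k-\theta_{{\rm true},k-1}$. Then

$$\check\theta_{k+1}=M_k(\check\theta_k-d_k)+P_{k+1}\phi_k^{\rm T}w_k,\tag{2}$$

where $M_k\triangleq I_n-P_{k+1}\phi_k^{\rm T}\phi_k=P_{k+1}\bar P_k^{-1}$. For $k>l$, define $T_{k,l}\triangleq M_{k-1}\cdots M_l$.

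Let $a,b,\beta>0$, let $N\ge1$, and let $0<\alpha\le\nu\le N\beta$. Consider the following conditions, each for all $k\ge0$:

- *A1)* $F_k\succeq0$, that is, $\bar P_k\succeq P_k$.
- *A2)* $\bar P_k\preceq bI_n$.
- *A3)* $P_k\succeq aI_n$.
- *A4)* $\phi_k^{\rm T}\phi_k\preceq\beta I_n$ and $\alpha I_n\preceq\sum_{i=k}^{k+N-1}\phi_i^{\rm T}\phi_i\preceq\nu I_n$.

With $\nu=N\beta$, these are the conditions of [1]. Define

$$c_0\triangleq\frac{2\sqrt{\alpha\nu}}{\alpha+\nu},\qquad h\triangleq\sqrt{\frac{(N-1)b\beta\,[1+(N-1)b\beta]}{1+b\beta}},\qquad c\triangleq\frac{c_0}{1+2h}.\tag{3}$$

Note that $c=c_0$ if $N=1$, and that $c<1$ unless $N=1$ and $\alpha=\nu$. Finally, let $\tau_k\triangleq\min\{k,b/a\}$ if A3) holds, and let $\tau_k\triangleq k$ otherwise.

## III. Convergence Rate of Fixed Parameter Estimation

In this section, $w_k=0$ and $d_k=0$, so that $\check\theta_k=T_{k,l}\check\theta_l$.

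**Theorem 1.** Assume A1), A2), and A4). Then the following statements hold:

1) For all $k\ge1$, $\|T_{k,0}\|\le C(1+\|P_0^{-1}\|)^{(1+c)/2}\,k^{-c}$.

2) For all $k>l\ge0$, $\|T_{k,l}\|\le C\tau_k^{(1-c)/2}$.

*Proof:* See Appendix B. ∎

The lower bounds cover three cases, each of which specifies an exponent $s\in(0,1)$:

- *C1)* $p=2$, $\alpha<\nu$, and $s=c_0$.
- *C2)* $p=1$, $N$ is even, $\alpha<\nu$, $\alpha+\nu\le N\beta$, and $s\in(c_0,1)$ is arbitrary.
- *C3)* $p=1$, $\nu=N\beta\ge32\alpha$, $h\ge130$, and $s=720\sqrt{\alpha/\nu}\,/h$.

**Theorem 2.** Let $n=2$, and assume C1), C2), or C3). Then there exists $P_0\succ0$ such that the following statements hold:

1) For each sufficiently large $k$, there exist regressors and forgetting matrices satisfying A1), A2), and A4) such that
$$\|T_{k,0}\|\ge\varepsilon k^{-s},\qquad \max_{l<k}\|T_{k,l}\|\ge\varepsilon k^{(1-s)/2}.$$

2) There exist a single such sequence of regressors and forgetting matrices and an initial error such that $\limsup_{k\to\infty}k^{s'}\|\check\theta_k\|=\infty$ for all $s'>s$. For this sequence, the zero equilibrium is not uniformly Lyapunov stable.

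*Proof:* See Appendix C. ∎

**Corollary 1.** Let $\alpha<\nu$. Let $c^*$ be the supremum of all $\gamma$ such that A1), A2), and A4) imply $\|\check\theta_k\|=O(k^{-\gamma})$ for all $n$ and $p$. Then

$$\frac{c_0}{1+2h}\le c^*\le c_0 .$$

In particular, $c^*=c_0$ if $N=1$, and, for every $N$, $c^*\to c_0$ as $b\to0$. If $\nu=N\beta\ge32\alpha$, then $c\le c^*\le1500c$.

*Proof:* The two bounds follow from Theorem 1 and case C1), and $h\to0$ as $b\to0$. For the last claim, $h<130$ implies $c_0\le261c$. If $h\ge130$, then case C3) gives $c^*\le720c_0/h\le1500c$. ∎

### A. Discussion of the Exponent

Proper forgetting can thus be much slower than no forgetting. If $N=1$ and $\nu=9\alpha$, then RLS converges as $1/k$, while the worst-case rate of proper GF-RLS is $k^{-3/5}$.

The proofs follow the adjoint state $z_k$ of (2), the quadratic form $W_k=z_k^{\rm T}P_kz_k$, and the ratio $\|z_k\|^2/W_k$. This ratio measures the memory of the estimator along $z_k$. The key estimate, Lemma 3, says that $W_k$ must change by a factor of about $K^c$ or more whenever the memory changes by a factor $K$, in either direction. For $N=1$, the examples meet this bound twice: they build up a memory of order $K$ and then discard it gradually.

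## IV. Robustness to Noise and Time-Varying Parameters

Let $\delta_w,\delta_\theta\ge0$, and consider one more condition:

- *A5)* For all $k\ge0$, $\|w_k\|\le\delta_w$ and $\|d_k\|\le\delta_\theta$.

The disturbance conditions of [1], including those for errors in variables, imply A5). In the notation of [1], one takes $\delta_w=\bar\delta_\phi^{1/2}\theta_{\max}+\bar\delta_y$.

**Theorem 3.** Assume A1), A2), A4), A5), and $c<1$. Then, for all $k\ge1$,

$$\|\check\theta_k\|\le\|T_{k,0}\check\theta_0\|+C\tau_k^{(1-c)/2}(\delta_w+\tau_k\delta_\theta).\tag{4}$$

If A3) also holds, then

$$\limsup_{k\to\infty}\|\check\theta_k\|\le C\Big(\frac ba\Big)^{(1-c)/2}\Big(\delta_w+\frac ba\delta_\theta\Big).\tag{5}$$

*Proof:* See Appendix B. ∎

**Theorem 4.** Let $n=2$ and $\check\theta_0=0$, and assume C1), C2), or C3). Then the following statements hold:

1) There exist regressors, forgetting matrices, and disturbances satisfying A1), A2), A4), and A5) such that, for infinitely many $k$,
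$$\|\check\theta_k\|\ge\varepsilon k^{(1-s)/2}(\delta_w+k\delta_\theta).$$

2) For each sufficiently small $a>0$, there exist regressors, forgetting matrices, and disturbances satisfying A1) through A5) such that $\theta_{{\rm true},k}$ is bounded and
$$\limsup_{k\to\infty}\|\check\theta_k\|\ge\varepsilon\Big(\frac ba\Big)^{(1-s)/2}\Big(\delta_w+\frac ba\delta_\theta\Big).\tag{6}$$

*Proof:* See Appendix C. ∎

If $N=1$ and $\alpha<\nu$, then case C1) has $s=c$, so (4) and (5) are sharp up to constant factors. For $\nu=9\alpha$, bounded noise can produce errors of order $k^{1/5}$. Bounded drift can produce errors of order $k^{6/5}$, although the parameters move by at most $k\delta_\theta$.

### A. Comparison With the Known Ultimate Bound

The ultimate bound in Theorem 3 of the arXiv version of [1] is $\varepsilon^*(\delta_\theta+b\beta^{1/2}\delta_w)$, where

$$\varepsilon^*=\max\{1,a^{-1/2}\}\Big(\Delta_N+\sqrt{\Delta_N+\Delta_N^2}\Big)N,$$

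$$\Delta_N=\frac{N(1+b\beta)}{a\alpha}\Big[1+\frac{N-1}2(b\beta)^2\Big]-1 .$$

As $a\to0$, (5) lowers the power of $1/a$ from $3/2$ to $(1-c)/2$ for noise and to $(3-c)/2$ for drift.

Theorem 4 also shows that the constant $\varepsilon^*$ needs correction. Take the example in (6) with $\delta_w=0$, and replace $(P_k,F_k,\phi_k)$ by $(P_k/a,\,aF_k,\,\sqrt a\,\phi_k)$. The error and $\Delta_N$ are unchanged, while the covariance lower bound becomes $1$. The stated bound is then $O(a^{-1})\delta_\theta$, which contradicts (6) for small $a$. The qualitative conclusion of ultimate boundedness is not affected.

### B. Specialization to Identity Regressors

The case $c=1$, which Theorem 3 excludes, means that $\phi_k^{\rm T}\phi_k=\alpha I_n$. The noise gain is unbounded even in this case.

**Theorem 5.** Let $n\ge2$ and $\check\theta_0=0$, and, for all $k\ge0$, let $\phi_k=I_n$ and $d_k=0$. Then, for all $K\ge1$,

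$$\sup\|\check\theta_K\|=\Big(1+\frac13+\cdots+\frac1{2K-1}\Big)^{1/2},\tag{7}$$

where the supremum is over $P_0\succ0$, forgetting matrices satisfying A1), and noise with $\|w_k\|\le1$. If A2) is also imposed, for any given $b$, then the supremum is still unbounded in $K$.

*Proof:* See Appendix D. ∎

The right-hand side of (7) is asymptotic to $\sqrt{\frac12\log K}$, whereas the gain of RLS is at most $1$. The proof identifies the gain with a path length. For gradient descent on a fixed quadratic, path lengths of the order of the square root of the logarithm of the condition number were found in [12]. That growth requires increasing dimension, while (7) holds in the plane.

## V. Conclusion

For proper GF-RLS under A2) and A4), one exponent bounds the convergence rate, the overshoot, and the effects of noise and drift. For a persistency window of one and $\alpha<\nu$, that exponent is exactly $2\sqrt{\alpha\nu}/(\alpha+\nu)$. The examples also show that the covariance lower bound cannot be removed from the uniform stability and ultimate boundedness results of [1].

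The forgetting matrices in the examples are constructed for the purpose, so individual algorithms may have better guarantees. The exact value of $c^*$ for $N\ge2$ and fixed $b$ remains open.

## Appendix A: Useful Lemmas

The first lemma is the Kantorovich inequality in the angular form of [13].

**Lemma 1.** If $\alpha I_n\preceq G\preceq\nu I_n$, then, for all $x\in\mathbb R^n$, $c_0\|Gx\|\|x\|\le x^{\rm T}Gx$.

*Proof:* Since $(G-\alpha I_n)(\nu I_n-G)\succeq0$,
$$(\alpha+\nu)x^{\rm T}Gx\ge\|Gx\|^2+\alpha\nu\|x\|^2\ge2\sqrt{\alpha\nu}\,\|Gx\|\|x\|.\qquad∎$$

For $r,q>0$ and $m\in\mathbb R$, let $v\triangleq[1\;\;m]^{\rm T}$ and $\Pi(r,m,q)\triangleq r^{-1}vv^{\rm T}+qe_2e_2^{\rm T}$. Every positive-definite $2\times2$ matrix has a unique representation of this form. Moreover,

$$\Pi e_1=v/r,\qquad \Pi^{-1}=re_1e_1^{\rm T}+q^{-1}[-m\;\;1]^{\rm T}[-m\;\;1].\tag{8}$$

**Lemma 2.** If $q>q'>0$ and $0<r\le r'-(m-m')^2/(q-q')$, then $\Pi(r,m,q)\succeq\Pi(r',m',q')$.

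*Proof:* For all $x_1,x_2\in\mathbb R$, the Cauchy–Schwarz inequality gives
$$(x_1+m'x_2)^2\le\Big[r+\frac{(m-m')^2}{q-q'}\Big]\Big[\frac{(x_1+mx_2)^2}r+(q-q')x_2^2\Big].$$
Bound the first factor by $r'$, divide by $r'$, and add $q'x_2^2$. ∎

## Appendix B: Proof of Theorems 1 and 3

We use the adjoint system, as is standard in Kalman filter theory. Fix $K\ge1$ and a unit vector $z_K$. For $0\le k<K$, define

$$z_k\triangleq M_k^{\rm T}z_{k+1},\qquad \mu_k\triangleq P_{k+1}z_{k+1}=\bar P_kz_k .$$

Each $z_k$ is nonzero because $M_k$ is nonsingular. Define also

$$W_k\triangleq z_k^{\rm T}P_kz_k,\qquad \bar W_k\triangleq z_k^{\rm T}\bar P_kz_k,\qquad R_k\triangleq\frac{\|z_k\|^2}{W_k}+\nu .$$

It follows from (1), (2), and A1) that

$$z_{k+1}-z_k=\phi_k^{\rm T}\phi_k\mu_k,\qquad W_k\le\bar W_k=W_{k+1}-\|\phi_k\mu_k\|^2,\tag{9}$$

$$z_K^{\rm T}\check\theta_K=z_0^{\rm T}\check\theta_0+\sum_{k=0}^{K-1}\big[(\phi_k\mu_k)^{\rm T}w_k-z_k^{\rm T}d_k\big].\tag{10}$$

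For the rest of this appendix, assume A1), A2), and A4). Then $W_k\le W_K\le b$ and $\|M_k\|\le1+b\beta$. Let $\eta\triangleq\alpha/(1+h^2)$.

**Lemma 3.** Let $N\le t\le K$ and $l\triangleq t-N$. Then

$$c\,\Big|\log\frac{R_t}{R_l}\Big|\le\log\frac{W_t}{W_l},\tag{11}$$

$$W_t-W_l\ge\eta\,W_t^2/\|z_t\|^2 .\tag{12}$$

*Proof:* Let $\Phi$ and $u$ be obtained by stacking $\phi_k$ and $\phi_k\mu_k$, respectively, for $l\le k<t$. Define $G\triangleq\Phi^{\rm T}\Phi$, $\Sigma_i\triangleq\bar P_i-P_i\succeq0$, and $f\triangleq\sum_{i=l+1}^{t-1}z_i^{\rm T}\Sigma_iz_i$. By (9),

$$g\triangleq z_t-z_l=\Phi^{\rm T}u,\qquad D\triangleq W_t-\bar W_l=\|u\|^2+f .$$

In particular, $\|g\|^2\le\nu\|u\|^2\le\nu D$.

First, we bound the variation of $\mu_k$ in the window. Since $P_{i+1}\succeq(\bar P_i^{-1}+\beta I_n)^{-1}$, A2) gives $\bar P_i-P_{i+1}\preceq\frac{b^2\beta}{1+b\beta}I_n$. Hence, if $N\ge2$,

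$$\sum_{i=l+1}^{t-1}\Sigma_i=\bar P_{t-1}-P_{l+1}+\sum_{i=l+1}^{t-2}(\bar P_i-P_{i+1})\preceq\frac{h^2}{(N-1)\beta}I_n .$$

Since $\mu_i-\mu_{i-1}=\Sigma_iz_i$, the Cauchy–Schwarz inequality gives $\|\mu_j-\mu_k\|^2\le h^2f/[(N-1)\beta]$ for all $l\le j,k<t$.

Let $(z,\mu,W)$ be either $(z_t,\mu_{t-1},W_t)$ or $(z_l,\mu_l,\bar W_l)$, so that $W=z^{\rm T}\mu$. The vector $\omega\triangleq u-\Phi\mu$ has at most $N-1$ nonzero blocks. Therefore, for all $N\ge1$,

$$\|\omega\|\le h\sqrt f,\qquad \|u\|\|\omega\|\le hD/2 .$$

It follows that $\alpha\|\mu\|^2\le\|\Phi\mu\|^2\le(\|u\|+h\sqrt f)^2\le(1+h^2)D$. Since $W_t\le\|z_t\|\|\mu_{t-1}\|$ and $D\le W_t-W_l$, this proves (12).

Next, let $J\triangleq I_n-2zz^{\rm T}/\|z\|^2$, which is orthogonal. Since $g^{\rm T}\mu=\|u\|^2-u^{\rm T}\omega$,

$$D-\frac{2W}{\|z\|^2}z^{\rm T}g=f+u^{\rm T}\omega+g^{\rm T}J\mu .$$

Note that $\mu=G^{-1}g-G^{-1}\Phi^{\rm T}\omega$, $\|G^{-1}\Phi^{\rm T}\|\le\alpha^{-1/2}$, and $g^{\rm T}G^{-1}g\le\|u\|^2$. Lemma 1 with $x=G^{-1}g$ thus gives

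$$|g^{\rm T}J\mu|\le\|g\|\|\mu\|\le\|u\|^2/c_0+\sqrt{\nu/\alpha}\,\|u\|\|\omega\| .$$

Since $1+\sqrt{\nu/\alpha}\le3/c_0$, we obtain

$$\Big|D-\frac{2W}{\|z\|^2}z^{\rm T}g\Big|\le\frac D{c_0}+\frac{3hD}{2c_0}\le\frac Dc .\tag{13}$$

Finally, let $\bar R\triangleq\|z_l\|^2/\bar W_l+\nu$ and $Q\triangleq W_t/\bar W_l$, so that $D/W_t\le D/\bar W_l=Q-1$. Applying (13) at the two ends of the window gives

$$\bar R-R_t=\frac1{\bar W_l}\Big(\frac{\|z_t\|^2}{W_t}D-2z_t^{\rm T}g+\|g\|^2\Big)\le\frac{Q-1}cR_t,$$

$$R_t-\bar R=\frac1{W_t}\Big(2z_l^{\rm T}g-\frac{\|z_l\|^2}{\bar W_l}D+\|g\|^2\Big)\le\frac{Q-1}c\bar R .$$

By Bernoulli's inequality, $1+(Q-1)/c\le Q^{1/c}$, and so $c|\log(R_t/\bar R)|\le\log Q$. Combining this with $1\le R_l/\bar R\le\bar W_l/W_l$ yields (11). ∎

**Lemma 4.** Let $1\le j\le K/N$ be an integer and let $l\triangleq K-jN$. Then

$$W_l\le C\min\{j^{-c},\;R_l^c\,j^{-2c}\}.$$

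*Proof:* For $0\le i\le j$, write $x_i\triangleq\log(W_K/W_{K-iN})$ and $R^{(i)}\triangleq R_{K-iN}$. By (12) and $c\le1$, for all $i<j$,

$$\eta\le R^{(i)}\big(1-e^{-(x_{i+1}-x_i)}\big)\le\frac1c\int_{x_i}^{x_{i+1}}R^{(i)}e^{-(x-x_i)/c}\,dx .$$

By (11), the integrand is at most $\min\{R_Ke^{x/c},\,R_le^{(x_j-x)/c}\}$. Summing over $i$ and integrating this minimum gives

$$\eta j\le\min\Big\{R_Ke^{x_j/c},\;2\big(R_KR_le^{x_j/c}\big)^{1/2}\Big\}.$$

The result follows from $W_l=W_Ke^{-x_j}$ and $W_KR_K^c=W_K^{1-c}(1+\nu W_K)^c\le C$. ∎

*Proof of statement 1) of Theorem 1:* The case $K<N$ follows from $\|M_k\|\le1+b\beta$. Otherwise, take $j=\lfloor K/N\rfloor$ in Lemma 4. Then $l<N$, so A1) and A4) give $R_l\le\|P_l^{-1}\|+\nu\le\|P_0^{-1}\|+2\nu$. Hence

$$\|T_{K,0}^{\rm T}z_K\|^2=\|z_0\|^2\le C\|z_l\|^2\le CR_lW_l\le C(1+\|P_0^{-1}\|)^{1+c}K^{-2c}.$$

Since $z_K$ is an arbitrary unit vector, the statement follows. ∎

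*Proof of statement 2) of Theorem 1 and of Theorem 3:* If $c=1$, then $M_k=I_n-\alpha P_{k+1}$ and $\alpha P_{k+1}\prec I_n$, so $\|T_{k,l}\|\le1$. Now let $c<1$ and $\gamma\triangleq(1-c)/2$. Set $a=0$ if A3) is not assumed.

By (12), $W_{t-N}\le e^{-\eta a}W_t$. For $i\ge2N$, apply Lemma 4 to the last $\lfloor i/(2N)\rfloor$ windows, and apply this contraction to the same number of windows before them. For $i<2N$, use $W_{K-i}\le b$ and $a\le b$. This gives, for all $1\le i\le K$,

$$W_{K-i}\le Ci^{-c}e^{-\eta ai/(4N)}.\tag{14}$$

By (9), $\sum_{k<t}\|\phi_k\mu_k\|^2\le W_t$. The Cauchy–Schwarz inequality on each block $2^j<K-k\le2^{j+1}$ then gives

$$\sum_{k<K}\|\phi_k\mu_k\|\le\sqrt b+C\sum_{j\ge0:\,2^j<K}2^{j\gamma}e^{-\eta a2^j/(8N)}\le C\tau_K^\gamma .\tag{15}$$

By (9) and (15), $\|z_l\|\le1+\sqrt\beta\sum_{k<K}\|\phi_k\mu_k\|\le C\tau_K^\gamma$ for all $l<K$. This proves statement 2) of Theorem 1.

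It also gives $\sum_{k<K}\|z_k\|\le CK^{1+\gamma}$. If $a>0$, then $\|z_k\|^2\le W_k/a$, and (14) gives

$$\sum_{k<K}\|z_k\|\le Ca^{-1/2}\sum_{i\ge1}i^{-c/2}e^{-\eta ai/(8N)}\le Ca^{-1-\gamma}.$$

Hence $\sum_{k<K}\|z_k\|\le C\tau_K^{1+\gamma}$. Substituting this and (15) into (10) proves (4). Statement 1) of Theorem 1 then gives (5). ∎

## Appendix C: Proof of Theorems 2 and 4

We first choose periodic data, then place them in a slowly rotating frame, and finally assemble them into cycles. Throughout, $q\triangleq b/2$.

A *pattern* consists of $N$-periodic sequences $\psi_j\in\mathbb R^{p\times2}$ and $m_j^+,m_j^-\in\mathbb R$ such that $\sigma_j\triangleq\|\psi_je_2\|^2>0$. With $v_j^\pm\triangleq[1\;\;m_j^\pm]^{\rm T}$, define

$$A^\pm\triangleq2\sum_{j=0}^{N-1}(\psi_je_1)^{\rm T}\psi_jv_j^\pm,\qquad E^\pm\triangleq\sum_{j=0}^{N-1}\Big[\|\psi_jv_j^\pm\|^2+\frac{1+q\sigma_j}{q^2\sigma_j}(m_{j+1}^\pm-m_j^\pm)^2\Big].$$

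**Lemma 5.** In each of the cases C1), C2), and C3), there is a pattern with the following properties:

1) $E^\pm>0$, and $A^\pm-E^\pm=\pm E^\pm/c^\pm$ for some $c^+,c^-\in(0,s]$.

2) If $U_k$ are rotations and $\sup_k\|U_{k+1}-U_k\|$ is sufficiently small, then $\phi_k=\psi_kU_k^{\rm T}$ satisfies A4).

*Proof:* *Case C1).* Let

$$G\triangleq\frac12\begin{bmatrix}\nu+\alpha&\nu-\alpha\\ \nu-\alpha&\nu+\alpha\end{bmatrix},\qquad \kappa\triangleq\frac{\sqrt\nu-\sqrt\alpha}{\sqrt\nu+\sqrt\alpha},$$

and take $\psi_j=(G/N)^{1/2}$, $m_j^+=-\kappa$, and $m_j^-=-1/\kappa$. Note that $\frac{\nu-\alpha}{\nu+\alpha}=\frac{2\kappa}{1+\kappa^2}$ and $c_0=\frac{1-\kappa^2}{1+\kappa^2}$. For a constant $m$,

$$E=\frac{\nu+\alpha}2\Big(1+m^2+\frac{4\kappa m}{1+\kappa^2}\Big),\qquad A-E=\frac{\nu+\alpha}2(1-m^2).$$

Substitution gives $c^+=c^-=c_0$. The eigenvalues of $\phi_k^{\rm T}\phi_k$ are $\alpha/N$ and $\nu/N\le\beta$, so A4) holds for all rotations.

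*Case C2).* Choose $\alpha<\alpha'<\nu'<\nu$ such that $\alpha'+\nu'=\alpha+\nu$ and $2\sqrt{\alpha'\nu'}/(\alpha'+\nu')=s$. Let

$$\psi_j=(2N)^{-1/2}\big[\sqrt{\nu'}+(-1)^j\sqrt{\alpha'}\quad\;\sqrt{\nu'}-(-1)^j\sqrt{\alpha'}\big].$$

Then $\|\psi_j\|^2=(\alpha+\nu)/N\le\beta$. The sum of $\psi_j^{\rm T}\psi_j$ over any $N$ consecutive indices is the matrix $G$ formed with $\alpha',\nu'$. Choosing $m_j^\pm$ as in case C1), with $\alpha',\nu'$, gives $c^\pm=s$. Property 2) follows by continuity, since the eigenvalues $\alpha',\nu'$ lie strictly between $\alpha$ and $\nu$.

*Case C3).* Since $h\ge130$, we have $(N-1)b\beta\ge1$. Hence $N\ge2$ and $h\le\sqrt2Nb\beta/\sqrt{1+b\beta}$.

Let $\sigma\triangleq\beta/5$ and $V\triangleq16\alpha/\nu\le1/2$. Let $\chi_j\triangleq1+\delta\cos(2\pi j/N)$, with $\delta\in(0,1]$ chosen so that $(\chi_j-1)^2$ has mean $V$ over a period. Then $\chi_j$ has mean $1$, and $(\chi_{j+1}-\chi_j)^2$ has mean $4V\sin^2(\pi/N)$. Take

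$$\psi_j=\sqrt\sigma\,[-\chi_j\;\;1],\qquad m_j^\pm=\chi_j\mp\zeta,\qquad \zeta\triangleq\frac{2\sin(\pi/N)\sqrt{V(1+q\sigma)}}{q\sigma}.$$

Then $A^\pm=\pm2N\sigma\zeta$ and $E^\pm=2N\sigma\zeta^2$. Since $q\sigma=b\beta/10$,

$$\zeta\le80\sqrt2\,\pi\sqrt{\alpha/\nu}\,/h\le s/2<1/2 .$$

Therefore $c^\pm=\zeta/(1\mp\zeta)\le s$.

Finally, $\|\psi_j\|^2\le5\sigma=\beta$, which gives both upper bounds in A4). The smallest eigenvalue of $\sum_{j=0}^{N-1}\psi_j^{\rm T}\psi_j$ is at least its determinant divided by its trace. This ratio is $N\sigma V/(2+V)\ge1.28\alpha$, so property 2) follows by continuity. ∎

Fix the pattern of Lemma 5. We construct GF-RLS in the form

$$\bar P_k=U_k\Pi(r_k,m_k,q)U_k^{\rm T},\qquad \phi_k=\psi_kU_k^{\rm T},\tag{16}$$

where $m_k\in\{m_k^+,m_k^-\}$ and $r_k>0$ remain to be chosen. Let $v_k\triangleq[1\;\;m_k]^{\rm T}$, $U_0\triangleq I_2$, and $P_0\triangleq\bar P_0$. Define $\ell_k>0$ and the rotations $\Omega_k$ and $U_{k+1}$ by

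$$e_1+r_k^{-1}\psi_k^{\rm T}\psi_kv_k=\ell_k\Omega_ke_1,\qquad U_{k+1}\triangleq U_k\Omega_k .\tag{17}$$

The vector in (17) is nonzero because its inner product with $v_k$ is at least $1$. By (1) and (8), $P_{k+1}^{-1}U_kv_k=r_k\ell_kU_{k+1}e_1$. Thus

$$P_{k+1}U_{k+1}e_1=\frac{U_kv_k}{r_k\ell_k},\qquad M_k^{\rm T}U_{k+1}e_1=\frac{U_ke_1}{\ell_k}.\tag{18}$$

Consequently, the error component $\xi_k\triangleq e_1^{\rm T}U_k^{\rm T}\check\theta_k$ satisfies the exact scalar recursion

$$\xi_{k+1}=\ell_k^{-1}\big(\xi_k-e_1^{\rm T}U_k^{\rm T}d_k+r_k^{-1}(\psi_kv_k)^{\rm T}w_k\big).\tag{19}$$

Moreover, $\|T_{k,l}\|\ge\Lambda_{k,l}\triangleq\prod_{i=l}^{k-1}\ell_i^{-1}$.

**Lemma 6.** For every sufficiently large constant $\rho$ and every sufficiently large multiple $K$ of $N$, there is a *cycle* $(r_k,m_k)_{k=0}^K$ with the following properties, where the constants may depend on $\rho$:

1) $(r_0,m_0)=(r_K,m_K)=(2\rho,m_0^+)$.

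2) For $0\le k\le K$, $\rho\le r_k\le CK$ and $\bar P_k\succeq P_k$.

3) $\Lambda_{K,0}\ge\varepsilon K^{-s}$.

4) There is a multiple $K^-\asymp K$ of $N$ such that, for $1\le i\le K^-$,
$$m_{K-i}=m^-_{K-i},\qquad r_{K-i}\asymp i,\qquad \Lambda_{K,K-i}\ge\varepsilon i^{(1-s)/2}.$$

*Proof:* The $O(\cdot)$ estimates below hold for all sufficiently large $r_k$, with constants that depend only on $q$ and the pattern.

*One step.* By (17),

$$\Omega_k=I_2+O(r_k^{-1}),\qquad \ell_k^2=1+2(\psi_ke_1)^{\rm T}\psi_kv_k/r_k+O(r_k^{-2}).$$

Write $U_{k+1}^{\rm T}P_{k+1}U_{k+1}=\Pi(r',m',q')$. By (18), its first column is $\Omega_k^{\rm T}v_k/(r_k\ell_k)$. Therefore $m'=m_k+O(r_k^{-1})$ and

$$r'=\frac{r_k\ell_k^2}{1+\|\psi_kv_k\|^2/r_k}=r_k+2(\psi_ke_1)^{\rm T}\psi_kv_k-\|\psi_kv_k\|^2+O(r_k^{-1}).$$

Since $r_k(e_1^{\rm T}\Omega_ke_2)^2=O(r_k^{-1})$, (8) also gives

$$\frac1{q'}=e_2^{\rm T}\Omega_k^{\rm T}\big[\Pi(r_k,m_k,q)^{-1}+\psi_k^{\rm T}\psi_k\big]\Omega_ke_2=\frac1q+\sigma_k+O(r_k^{-1}).$$

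Hence $q-q'=q^2\sigma_k/(1+q\sigma_k)+O(r_k^{-1})>0$. By Lemma 2, $\bar P_{k+1}\succeq P_{k+1}$ whenever

$$0<r_{k+1}\le\hat r_{k+1}\triangleq r'-\frac{(m_{k+1}-m')^2}{q-q'}.\tag{20}$$

*Runs of steps.* Call step $k$ a *$\pm$ step* if $m_k=m_k^\pm$, $m_{k+1}=m_{k+1}^\pm$, and $r_{k+1}=\hat r_{k+1}$. Over $N$ consecutive steps of one sign,

$$r_{k+N}-r_k=A^\pm-E^\pm+O(r_k^{-1}),$$

$$\sum_{i=k}^{k+N-1}\log\ell_i=\frac{A^\pm}{2r_k}+O(r_k^{-2})=\frac{1\pm c^\pm}2\log\frac{r_{k+N}}{r_k}+O(r_k^{-2}).$$

The last equality uses $A^\pm/(A^\pm-E^\pm)=1\pm c^\pm$.

We can therefore fix $L\ge1$ such that, for all sufficiently large $\rho\ge NL$, the following hold as long as the values $r_k$ are at least $\rho$:

- Every step satisfies $|\hat r_{k+1}-r_k|\le L$ and $\frac12\le\ell_k\le2$.
- Any $N$ consecutive $\pm$ steps satisfy $\pm(r_{k+N}-r_k)\ge N/L$.

By the second property, the sum of $r_k^{-2}$ along a run of one sign is bounded independently of its length. Thus, along any such run,

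$$\Lambda_{k,l}\asymp(r_l/r_k)^{(1\pm c^\pm)/2}.\tag{21}$$

*The cycle.* Let $K^-\triangleq N\lfloor K/(4L^2N)\rfloor$ and $K^+\triangleq K-K^-\ge3K/4$. Generate $r_0=2\rho,\ldots,r_{K^+-1}$ by $+$ steps. Within one period, $r_k$ falls by at most $NL\le\rho$, so these values are at least $\rho$. For either choice of $m_{K^+}$,

$$\hat r_{K^+}\ge2\rho+K^+/L-2L\ge K^+/L .$$

The recursion for $r_k$ does not involve $U_k$, so the second part can be computed separately. Start at a multiple of $N$ with a very large value of $r$. Apply $-$ steps until the first multiple of $N$ at which $r\le4\rho$. All values in this run are at least $3\rho$, and the run is longer than $K^-$ if the starting value is large enough.

Use the $K^-$ values preceding the last one as $r_{K^+},\ldots,r_{K-1}$, with $m_k=m_k^-$. They satisfy $i/L\le r_{K-i}\le4\rho+Li$. Finally, set $(r_K,m_K)=(2\rho,m_0^+)$.

Condition (20) holds at both junctions. Indeed, for $K\ge8\rho L$,

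$$r_{K^+}\le4\rho+\frac K{4L}\le\frac{3K}{4L}\le\hat r_{K^+},\qquad r_K=2\rho\le r_{K-1}-L\le\hat r_K .$$

This proves properties 1) and 2). Applying (21) to the two parts gives

$$\Lambda_{K^+,0}\asymp K^{-(1+c^+)/2},\qquad \Lambda_{K,K-i}\asymp i^{(1-c^-)/2}\quad(1\le i\le K^-).$$

Hence $\Lambda_{K,0}\asymp K^{-(c^++c^-)/2}$. Since $c^\pm\le s$, properties 3) and 4) follow. ∎

By property 1), cycles of any admissible lengths can be concatenated, with $U_k$ continuing according to (17). Every concatenation satisfies A1). Since $\|\bar P_k\|\le b/2+(1+m_k^2)/\rho$ and $\|U_{k+1}-U_k\|=O(1/\rho)$, we can fix $\rho$ so that every concatenation also satisfies A2) and A4). This fixes $P_0$.

*Proof of Theorem 2:* For statement 1), let the first cycle have length $K=N\lfloor k/N\rfloor$. Apply property 3) of Lemma 6, and property 4) with $i=K^-$. The remaining $k-K<N$ steps change each product by a factor of at most $2^N$.

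For statement 2), let $\check\theta_0=e_1$. Concatenate cycles of lengths $K_1,K_2,\ldots$, ending at times $k_1,k_2,\ldots$, and let $k_0\triangleq0$. By (19), $\xi_{k_j}\ge\varepsilon K_j^{-s}\xi_{k_{j-1}}>0$. Choose $K_j\ge k_{j-1}$ so large that $\varepsilon K_j^{1/j}\xi_{k_{j-1}}\ge1$. Then $\|\check\theta_{k_j}\|\ge k_j^{-s-1/j}$, which proves the first claim. By property 4), $\sup_{k>l}\|T_{k,l}\|=\infty$, which rules out uniform Lyapunov stability. ∎

*Proof of Theorem 4:* Consider a cycle of length $K$, with time counted from its start. Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\xi_{K-K^-}\ge0$. In the last $K^-$ steps, apply

$$d_k=-\varsigma\delta_\theta U_ke_1,\qquad w_k=\varsigma\delta_w\frac{\psi_kv_k}{\|\psi_kv_k\|},\tag{22}$$

with $w_k=0$ if $\psi_kv_k=0$. In the earlier steps, apply no disturbance.

Since $c^-<1$, we have $A^-\ne0$, so $\psi_jv_j^-\ne0$ at least once per period. Hence (19) and property 4) of Lemma 6 give

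$$\|\check\theta_K\|\ge\sum_{i=1}^{K^-}\Lambda_{K,K-i}\Big(\delta_\theta+\frac{\|\psi_{K-i}v_{K-i}\|}{r_{K-i}}\delta_w\Big)\ge\varepsilon K^{(1-s)/2}(\delta_w+K\delta_\theta).\tag{23}$$

This holds for every value of the error at the start of the cycle.

For statement 1), apply (22) in every cycle of the concatenation used for statement 2) of Theorem 2. The claim follows from (23) and $K_j\ge k_j/2$.

For statement 2), use cycles of one length $K$. By (1), (8), and $r_k\le CK$, there is a constant $C_1$ such that $P_k^{-1}\preceq C_1KI_2$ for all $k\ge0$. Thus A3) holds with $K=N\lfloor1/(aC_1N)\rfloor\asymp b/a$. Apply (22) in every second cycle. In each remaining cycle, apply no noise and the negative of the preceding cycle's drift. The true parameters then stay within $K\delta_\theta$ of their initial value, and (23) gives (6). ∎

## Appendix D: Proof of Theorem 5

Let $H_K\triangleq\sum_{i=1}^K(2i-1)^{-1}$. Equations (9) and (10) require only A1). With $\phi_k=I_n$, they give $z_{k+1}=z_k+\mu_k$ and $z_K^{\rm T}\check\theta_K=\sum_{k<K}\mu_k^{\rm T}w_k$.

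For the upper bound, let $\|z_K\|=1$. By (9),

$$\|z_{k+1}\|^2-\|z_k\|^2=\|\mu_k\|^2+2\bar W_k\ge\|\mu_k\|^2+2\sum_{l<k}\|\mu_l\|^2 .$$

Summing over $k$ gives $\sum_{k<K}(2(K-k)-1)\|\mu_k\|^2\le1$. By the Cauchy–Schwarz inequality, $z_K^{\rm T}\check\theta_K\le\sum_{k<K}\|\mu_k\|\le\sqrt{H_K}$.

For the lower bound, define $\pi_k\triangleq(2(K-k)-1)^{-2}$ for $k<K$, and, for $k\le K$,

$$B_k\triangleq\sum_{l<k}\pi_l,\qquad X_k\triangleq\sum_{l<k}(2(k-l)-1)\pi_l .$$

Then $X_{k+1}=X_k+2B_k+\pi_k$ and $X_K=H_K$. Since $\pi_k$ is increasing, for all $k<K$,

$$B_k^2\le\pi_k\sum_{l,l'<k}\pi_{\min\{l,l'\}}=\pi_kX_k .\tag{24}$$

Let $\delta>0$, and choose $z_0$ with $\|z_0\|^2=\sqrt\delta$. For $0\le k<K$, choose $\mu_k$ and $z_{k+1}$ such that

$$\|\mu_k\|^2=\pi_k,\qquad z_k^{\rm T}\mu_k=B_k+(k+1)\delta,\qquad z_{k+1}=z_k+\mu_k .$$

Inductively, $\|z_k\|^2=X_k+\sqrt\delta+k(k+1)\delta$. By (24), $(B_k+(k+1)\delta)^2\le\pi_k\|z_k\|^2$ for all sufficiently small $\delta$. Since $n\ge2$, each $\mu_k$ therefore exists.

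Because $z_0^{\rm T}\mu_0>0$, there exists $P_0=\bar P_0\succ0$ with $\bar P_0z_0=\mu_0$. If $\bar P_kz_k=\mu_k$, then (1) gives $P_{k+1}z_{k+1}=\mu_k$. For $k<K-1$, define

$$\bar P_{k+1}\triangleq P_{k+1}+\delta^{-1}(\mu_{k+1}-\mu_k)(\mu_{k+1}-\mu_k)^{\rm T},$$

which is the symmetric rank-one update of quasi-Newton methods [14]. Since $z_{k+1}^{\rm T}(\mu_{k+1}-\mu_k)=\delta$, it follows that $\bar P_{k+1}z_{k+1}=\mu_{k+1}$. Set $F_k=0$ for $k\ge K$. Then A1) holds, and $(z_k)$ is an adjoint trajectory of this GF-RLS.

The noise $w_k=\mu_k/\|\mu_k\|$ gives $z_K^{\rm T}\check\theta_K=H_K$, while $\|z_K\|^2\to H_K$ as $\delta\to0$. This proves (7).

Finally, replace each step of this example by $m$ steps with the same noise, and forget only in the first of them. Use $P_0/m$ as the initial covariance and $\bar P_k/m$ as the covariance after forgetting at time $mk$. At time $mk$, the new system has covariance $P_k/m$ and error $\check\theta_k$. It satisfies A1), and it satisfies A2) for large $m$. Since $H_K\to\infty$, the last claim follows. ∎
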